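\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\LR}{LR}

\title{\textbf{Maximum Likelihood for Convolution Skew-$t$ Distributions
with Arbitrary Tail Indices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the joint limit distribution of the maximum likelihood estimator in
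the convolution skew-$t$ model for all positive tail indices.  The estimator
is the global maximizer over a noncompact parameter space in which the number
and dimensions of the latent subvectors are unknown.  A latent subspace with
tail index $\nu$ is estimated at rate $\sqrt T$ if $\nu>2$, at rate
$\sqrt{T\log T}$ if $\nu=2$, and at rate $T^{1/\nu}$ if $\nu<2$.  The limit is
Gaussian in the first two cases and is the maximizer of a Poisson log
likelihood in the third.  Nonsingularity of the information matrix, previously
an assumption, is proved.  Convergence is locally uniform, which gives
likelihood-ratio inference that is valid across the finite-variance boundary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Estimated tail indices of financial series often lie close to two, the value
at which the variance ceases to exist.  A sampling theory that holds on only
one side of this value is then difficult to use, because the data may not
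reveal which side is the relevant one.  In a multivariate system, different
sources of tail risk may also fall on different sides.

The convolution skew-$t$ (CST) model of \citet{CHT} describes such systems by
\begin{equation}\label{eq:model}
 Y=\mu+\Xi U,\qquad U=(U_1',\ldots,U_K')',
\end{equation}
where $\Xi$ is nonsingular and the $U_k$ are independent skew-$t$ vectors
\citep{AC} with tail indices $\nu_k$.  Its symmetric version is the
convolution-$t$ model of \citet{HT}.  Theorem 4 of \citet{CHT} shows that the
maximum likelihood estimator (MLE) is $\sqrt T$-asymptotically normal.  It
requires that every $\nu_k$ exceed two, that the subvector dimensions be known,
that the parameter lie in a compact chart with separated labels, and that the
information matrix be nonsingular.  When some $\nu_k\le2$, their Theorem S.2
gives consistency and shows that some loading scores have infinite variance,
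and they leave inference in this case open.  The question matters in their
application, where one fitted index is 2.090 with a standard error of 0.094.

Earlier work indicates what to expect.  \citet{HT} report non-Gaussian
histograms for the loadings in simulations with $\nu_k\le2$.  \citet{SYM} find
faster than $\sqrt T$ convergence in the separation of symmetric
infinite-variance sources, and \citet{DN} use independent component analysis
with such sources in vector autoregressions.  The closest limit theory concerns
univariate autoregressions.  \citet{DKL} obtain limits of M-estimators as
optimizers of Poisson series.  For stable noise with a fixed index below two,
\citet{ACD} prove that some sequence of likelihood maximizers has such a limit,
independent of a Gaussian limit for the noise parameters.  We take the form of
our limit criterion from these two papers.  The CST problem additionally
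involves several indices that interact through one matrix.  We also control the
global maximizer and allow indices that equal or drift to two.

We add four results to the likelihood theory of \eqref{eq:model}.  First, the
global MLE is consistent, and finds the number and dimensions of the subvectors
without a penalty, when the only constraint is a positive lower bound on the
tail indices.

Second, the information matrix for the Gaussian part of the problem is positive
definite at every parameter value.  In particular, Assumption 3 of \citet{CHT}
always holds.

Third, and principally, we obtain the joint limit law of the global MLE for
every configuration of tail indices.  The result holds along all convergent
sequences of true parameters, and the rates for the latent subspaces cannot be
improved by any estimator.

Fourth, we obtain the limits of likelihood-ratio statistics for symmetry and
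for a latent subspace.  The latter need not be chi-squared, but one calibration
is valid for all tail indices.

The model and the coordinates used in the analysis are described in Section
\ref{sec:family}, and the rates and the information matrix in Section
\ref{sec:info}.  The main theorem is in Section \ref{sec:mle}, followed by
tests in Section \ref{sec:lr} and closing remarks in Section
\ref{sec:conclusion}.  All proofs are in the appendices.

\section{The CST family and relative coordinates}\label{sec:family}

Since variances need not exist, we use the raw, unit-dispersion form of the
model.  Norms of vectors and matrices are Euclidean, and $I$ is an identity
matrix.

\subsection{Parameter space and identification}

For $\beta=(\xi,\Omega,\eta,\nu)$ with $\Omega\succ0$ and $\nu>0$, the law
$\ST_d(\beta)$ has density
\[
 p(u;\beta)=2t_d(u;\xi,\Omega,\nu)\,
 T_1\!\left[\Big(\frac{\nu+d}{\nu+Q}\Big)^{1/2}\eta'(u-\xi);\nu+d\right],
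 \qquad Q=(u-\xi)'\Omega^{-1}(u-\xi).
\]
Here $t_d$ is the Student density and $T_1$ the univariate Student distribution
function.  We write $L=\log p$ and regard $\beta$ as the vector of its free
entries.  In \eqref{eq:model}, $Y\in\R^n$ and
$U_k\sim\ST_{n_k}(0,I,\alpha_k,\nu_k)$.

Fix $\underline\nu>0$.  Let $\Theta$ be the disjoint union, over all $K$ and
all $(n_1,\ldots,n_K)$ with sum $n$, of the sets of parameters
$\theta=(\mu,\Xi,\{\alpha_k,\nu_k\})$ with
\[
 \mu\in\R^n,\qquad \det\Xi\ne0,\qquad \alpha_k\in\R^{n_k},\qquad
 \underline\nu\le\nu_k<\infty.
\]
Let $\Theta^\circ$ be the subset on which every $\nu_k>\underline\nu$.  The
bound $\underline\nu$ may be arbitrarily small.  Some bound is needed, because
Student likelihoods are unbounded when $\nu$ may approach zero \citep{FS}.

Write $f_\theta$ for the density of $Y$, let $E_k\in\R^{n\times n_k}$ select
subvector $k$, and call $\V_k(\theta)=\col(\Xi E_k)$ the $k$th latent subspace.
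Two parameters are \emph{equivalent} if they differ by a permutation of the
subvectors and by transformations
$(\Xi E_k,\alpha_k)\mapsto(\Xi E_kQ_k,Q_k'\alpha_k)$ with orthogonal $Q_k$.

\begin{proposition}[Identification with an unknown partition]\label{prop:id}
Two parameters in $\Theta$ have the same density if and only if they are
equivalent.
\end{proposition}

For a given partition, this is Theorem S.1 of \citet{CHT}.  We include a short
proof that also compares different partitions.  Like theirs, it reads the
parameters from the tails.

\subsection{Relative coordinates}

As is common in source separation \citep{CL}, we measure the error in $\Xi$
multiplicatively.  Fix a reference value $\theta^*$.  For $\theta$ near
$\theta^*$, put $B=\Xi^{-1}\Xi^*$ and $\Delta=\diag(B_{11},\ldots,B_{KK})$, and
define
\begin{equation}\label{eq:coords}
\begin{gathered}
 M=I-\Delta^{-1}B,\qquad
 (\xi_1',\ldots,\xi_K')'=\Delta^{-1}\Xi^{-1}(\mu-\mu^*),\\
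 \beta_k=\big(\xi_k,\ (B_{kk}'B_{kk})^{-1},\ B_{kk}'\alpha_k,\ \nu_k\big).
\end{gathered}
\end{equation}
The diagonal blocks of $M$ are zero, and $(\beta,M)$ is unchanged when the
subvectors of $\theta$ are rotated.  The reference value has $M=0$ and
$\beta_k^*=(0,I,\alpha_k^*,\nu_k^*)$.  Conversely, $(\beta,M)$ determines
$\theta$ up to rotation through
\begin{equation}\label{eq:inverse}
 \Xi=\Xi^*(I-M)^{-1}\diag(\Omega_k^{1/2}),\qquad
 \mu=\mu^*+\Xi^*(I-M)^{-1}\xi,\qquad \alpha_k=\Omega_k^{1/2}\eta_k .
\end{equation}
Let $u=\Xi^{*-1}(y-\mu^*)$.  Under $\theta$, the subvectors of $(I-M)u$ are
independent with laws $\ST_{n_k}(\beta_k)$.  Hence
$\log\{f_\theta(y)/f_{\theta^*}(y)\}$ equals
\begin{equation}\label{eq:m}
 m(u;\beta,M)=\log|\det(I-M)|+\sum_{k=1}^K
 \Big\{L\Big(u_k-\sum_{l\ne k}M_{kl}u_l;\beta_k\Big)-L(u_k;\beta_k^*)\Big\}.
\end{equation}

Let $M_l\in\R^{(n-n_l)\times n_l}$ stack the blocks $M_{kl}$, $k\ne l$.  This
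matrix is the error in the $l$th latent subspace.  Indeed,
$\V_l(\theta)=\col\{\Xi^*(I-M)^{-1}E_l\}$ and
$(I-M)^{-1}E_l=E_l+ME_l+O(\|M\|\|M_l\|)$.  If $\dist$ is the norm of the
difference between orthogonal projectors, then for small $M$,
\begin{equation}\label{eq:dist}
 \dist\{\V_l(\theta),\V_l(\theta^*)\}\asymp\|M_l\|,
\end{equation}
locally uniformly in $\theta^*$.  When $K=1$ there is no $M$, and statements
about $M_l$ or $\V_l$ below refer to $K\ge2$.

\section{Rates and information}\label{sec:info}

From now on, $Y_1,\ldots,Y_T$ are iid with parameter $\theta_T$, where
$\theta_T\to\theta_0\in\Theta^\circ$.  The constant sequence is a special case.
Relative coordinates and rates are computed at $\theta^*=\theta_T$, with
$\beta_T=\beta^*$, and limiting objects are computed at $\theta_0$.  Let
$\K_>$, $\K_=$, and $\K_<$ contain the indices $l$ for which $\nu_{l0}$ is
greater than, equal to, and less than two.

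\subsection{A common normalization}

In \eqref{eq:m}, $M_l$ shifts the other subvectors by $M_lU_l$.  The information
in a shift is quadratic while the shift is small and then levels off.  We
therefore define $r_l=r_{lT}$, for $T\ge2$, by
\begin{equation}\label{eq:rate}
 T\psi_l(r_l)=1,\qquad \psi_l(r)=\E\min(r^2\|U_l\|^2,1).
\end{equation}
The function $\psi_l$ is continuous and strictly increasing, and it depends
only on $(n_l,\nu_l)$.  For fixed $\nu_l$,
\begin{equation}\label{eq:three}
 r_l\sim
 \begin{cases}
  (\sigma_l^2T)^{-1/2},&\nu_l>2,\\
  (n_lT\log T)^{-1/2},&\nu_l=2,\\
  \{(1-\nu_l/2)/(c_lT)\}^{1/\nu_l},&\nu_l<2,
 \end{cases}
\end{equation}
where $\sigma_l^2=\E\|U_l\|^2=n_l\nu_l/(\nu_l-2)$ and
$c_l=2\nu_l^{\nu_l/2-1}/\mathrm B(n_l/2,\nu_l/2)$.  We set $\sigma_l=\infty$
when $\nu_l\le2$.  The local parameter is $h=(b,H_1,\ldots,H_K)$, with
\begin{equation}\label{eq:local}
 b=\sqrt T(\beta-\beta_T),\qquad H_l=M_l/r_l.
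\end{equation}
Its Gaussian part is $h_G=(b,\{H_l:l\notin\K_<\})$, written as a vector.

\subsection{Nonsingularity of the information}

Let $s_k(u)=\partial L(u;\beta_{k0})/\partial\beta$ and
$g_k(u)=\partial L(u;\beta_{k0})/\partial u$.  Write $\I_k$ and $\mathcal J_k$
for the covariance matrices of $s_k(U_k)$ and $g_k(U_k)$, which are finite for
every $\nu_k>0$.  Define the symmetric matrix $\I$ by
\begin{align}
 h_G'\I h_G&=\E\{S(h)^2\}
  +\sum_{l\in\K_=}\frac1{n_l}\sum_{k\ne l}\tr(H_{kl}'\mathcal J_kH_{kl}),
  \label{eq:info}\\
 S(h)&=\sum_{k=1}^K\Big\{s_k(U_k)'b_k
  -g_k(U_k)'\sum_{l\in\K_>,\,l\ne k}H_{kl}U_l/\sigma_l\Big\}.\notag
\end{align}
If all indices exceed two, $S(h)$ is the score in the direction
$(b,\{H_l/\sigma_l\})$, so $\I$ is the full Fisher information up to scaling.

\begin{proposition}[Nonsingular information]\label{prop:info}
The matrices $\I_k$, $\mathcal J_k$, and $\I$ are positive definite at every
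$\theta_0$.
\end{proposition}

For a single skew-$t$ vector at symmetry, nonsingularity is due to \citet{LP}.
Proposition \ref{prop:info} allows arbitrary skewness and includes the
cross-subvector loadings.

\section{Maximum likelihood theory}\label{sec:mle}

For $l\in\K_<$, the largest values of $r_l\|U_{lt}\|$ in the sample are of
order one.  Each of them has a nonvanishing effect on the likelihood, which is
therefore not asymptotically quadratic in $H_l$.  We first describe the
criterion that these observations generate.

\subsection{The Poisson criterion}

Fix $l\in\K_<$ and take three independent sequences.  Let
$\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on
$(0,\infty)$.  Let the $\omega_j$ be iid on the unit sphere of $\R^{n_l}$, with
density $2T_1(\sqrt{\nu_l+n_l}\,\alpha_l'\omega;\nu_l+n_l)$ relative to the
uniform law.  Let the $e_j$ be iid copies of $U_{-l}=(U_k)_{k\ne l}$, whose log
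density we denote by $F_l$.  Define
\begin{equation}\label{eq:W}
 W_l(H)=\sum_{j=1}^\infty\{F_l(e_j-Hx_j)-F_l(e_j)\},\qquad
 x_j=\Big(\frac{1-\nu_l/2}{\Gamma_j}\Big)^{1/\nu_l}\omega_j .
\end{equation}

\begin{proposition}[The limit criterion]\label{prop:W}
Almost surely, the series \eqref{eq:W} converges locally uniformly and $W_l$
has exactly one maximizer $H_l^*$ on $\R^{(n-n_l)\times n_l}$.  The
distribution function of $\max W_l$ is continuous.
\end{proposition}

\subsection{The joint limit distribution}

Let $\ell_T(\theta)=\sum_{t=1}^T\log f_\theta(Y_t)$, and let $\widehat\theta_T$
be any measurable maximizer of $\ell_T$ over $\Theta$.  Order its subvectors so
as to minimize $\sum_l\dist\{\V_l(\widehat\theta_T),\V_l(\theta_T)\}$, and let
$\widehat h=(\widehat b,\widehat H_1,\ldots,\widehat H_K)$ be its coordinates
\eqref{eq:local}.  Here and below, statistics are assigned arbitrary values on
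the events of vanishing probability on which they are undefined.

\begin{theorem}[Limit law for all tail indices]\label{thm:main}
Let $\theta_T\to\theta_0\in\Theta^\circ$.
\begin{enumerate}[label=(\roman*)]
\item Let $\mathcal N$ be any neighborhood of $\theta_0$.  With probability
tending to one, $\ell_T$ attains its supremum over $\Theta$ and every maximizer
is equivalent to a point of $\mathcal N$.  In particular, every maximizer has
the true number and dimensions of subvectors.
\item Jointly,
\begin{equation}\label{eq:limit}
 \widehat h_G\Rightarrow N(0,\I^{-1}),\qquad
 \widehat H_l\Rightarrow H_l^*\quad(l\in\K_<),
\end{equation}
and the Gaussian vector and the matrices $H_l^*$ are mutually independent.
\end{enumerate}
\end{theorem}

Each latent subspace is thus estimated at a rate determined by its own tail
index.  For a fixed parameter with $\nu_l=2$, \eqref{eq:three} and
\eqref{eq:info} give
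\[
 \sqrt{T\log T}\operatorname{vec}(\widehat M_{kl})
 \Rightarrow N(0,I_{n_l}\otimes\mathcal J_k^{-1}).
\]
If no index exceeds two, the $\widehat b_k$ have independent
$N(0,\I_k^{-1})$ limits, as they would if the latent subvectors were observed.
Subvectors may have identical tail and skewness parameters, because they are
distinguished by their subspaces.

To compare with the finite-variance theory, suppose that the diagonal blocks of
$\Xi_0$ are symmetric positive definite, as in \citet{CHT}, and rotate
$\widehat\theta_T$ to this form.  Let $\vartheta$ collect the
$q=2n+K+n^2-\sum_kn_k(n_k-1)/2$ free entries of such a parameter.  Applying
\eqref{eq:inverse} with $\theta^*=\theta_0$, followed by the polar rotation of
each diagonal block, gives a smooth map $\vartheta=\Psi(\beta,M)$ with smooth
local inverse \eqref{eq:coords}.  Let $\dot\Psi$ be its derivative at
$(\beta_0,0)$.  Define the matrix $A$ by
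$Ah_G=\dot\Psi(b,\{H_l/\sigma_l\})$, where $H_l/\sigma_l=0$ for
$l\notin\K_>$.

\begin{corollary}[Normalized parameters]\label{cor:norm}
If $\theta_T=\theta_0$ is normalized as above, then
\[
 \sqrt T(\widehat\vartheta_T-\vartheta_0)\Rightarrow N(0,A\I^{-1}A'),\qquad
 \operatorname{rank}(A\I^{-1}A')=q-\sum_{l:\,\nu_l\le2}n_l(n-n_l).
\]
If every $\nu_l>2$, the Fisher information for $\vartheta$ is nonsingular and
$A\I^{-1}A'$ is its inverse.
\end{corollary}

Joint $\sqrt T$-normality therefore survives infinite variance, but its
covariance matrix becomes singular.  Theorem \ref{thm:main} supplies the rates
and limits for the subspace errors that cause the singularity.  When all
$\nu_l>2$, raw and standardized parameters are related by a diffeomorphism
\citep[Theorem 5]{CHT}.  The corollary then gives the normal limit in their
Theorem 4 without compactness, a known partition, separated labels, or an
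assumption on the information.

\section{Likelihood-ratio inference and sharpness}\label{sec:lr}

Likelihood ratios do not require the user to choose among the rates in
\eqref{eq:three}.  For $\Theta_1\subset\Theta$, put
$\LR_T(\Theta_1)=2(\sup_\Theta\ell_T-\sup_{\Theta_1}\ell_T)$.  Let
$\Theta_{\mathrm{sym}}$ be the convolution-$t$ submodel, in which every
$\alpha_k=0$.  Let $\Theta(\V)$ contain the parameters that have $\V$ as one of
their latent subspaces.  Finally, let $G_l(\cdot;\theta)$ be the distribution
function of $\chi^2_{n_l(n-n_l)}$ if $\nu_l\ge2$ and of $2\max W_l$ if
$\nu_l<2$.

\begin{theorem}[Likelihood-ratio tests]\label{thm:lr}
Let $\theta_T\to\theta_0\in\Theta^\circ$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta_T\in\Theta_{\mathrm{sym}}$, then
$\LR_T(\Theta_{\mathrm{sym}})\Rightarrow\chi^2_n$.
\item If $\V=\V_l(\theta_T)$, then $\LR_T\{\Theta(\V)\}$ has limit distribution
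$G_l(\cdot;\theta_0)$.
\item In (ii), let $\widetilde\theta_T$ maximize $\ell_T$ over $\Theta(\V)$,
with label $l$ assigned to $\V$.  Then
$G_l[\LR_T\{\Theta(\V)\};\widetilde\theta_T]$ converges in distribution to the
uniform law on $(0,1)$.  The same holds if $G_l(\cdot;\widetilde\theta_T)$ is
replaced by the distribution function of the statistic in samples of size $T$
from $\widetilde\theta_T$.
\end{enumerate}
\end{theorem}

Since the sequence $\theta_T$ is arbitrary, these tests have the correct
asymptotic level uniformly over compact subsets of $\Theta^\circ$, including
sets on which indices cross two.  Inverting the test in (iii) gives a set of
subspaces that contains any given latent subspace with the nominal asymptotic
probability.  No preliminary test for finite variance is involved.

The last result shows that the rates are optimal and that the nonstandard
limits differ from the standard ones.

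\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $\theta_0\in\Theta^\circ$ and $l$.  There are $c,C>0$ with the following
properties.
\begin{enumerate}[label=(\roman*)]
\item For each $z\ge1$ there is a sequence $\theta_T'\to\theta_0$ such that
every sequence of subspace estimators $\widetilde\V_T$ satisfies
\[
 \liminf_{T\to\infty}\max_{\theta\in\{\theta_0,\theta_T'\}}
 \Pr\nolimits_\theta[\dist\{\widetilde\V_T,\V_l(\theta)\}\ge czr_l]
 \ge\tfrac14\exp\{-Cz^{\min(\nu_l,2)}\}.
\]
\item If $\nu_l<2$, then $\Pr(\|H_l^*\|\ge cz)\ge\frac14\exp(-Cz^{\nu_l})$ for
$z\ge1$.  Hence $H_l^*$ is not Gaussian.
\item If $\nu_l<\min(2,n-n_l)$, there is $\gamma<1$ such that
$\Pr(2\max W_l\ge z)\ge ce^{-\gamma z/2}$ for large $z$.  Hence
$G_l(\cdot;\theta_0)$ has a heavier tail than every chi-squared law.
\end{enumerate}
\end{proposition}

Under the condition in (iii), chi-squared critical values therefore overreject
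asymptotically at all sufficiently small significance levels.

\section{Conclusion}\label{sec:conclusion}

Infinite variance is no obstacle to likelihood inference in the CST model.
Location, within-subvector dispersion, skewness, and tail parameters keep their
$\sqrt T$ Gaussian limits, while the subspace of an infinite-variance source is
estimated faster.  The normalization \eqref{eq:rate} joins the three regimes in
one locally uniform limit theorem.

The analysis assumes independent observations from a correctly specified model
with finite tail indices.  Serial dependence, first-stage estimation, the
finite-sample accuracy of the approximations, and the computation of the global
maximizer are not treated here.

\section*{Use of AI tools}

This paper was written by an AI system.  It contains no numerical work, and its
proofs have not been machine-checked.

\begin{thebibliography}{99}

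\bibitem[Andrews et~al.(2009)]{ACD}
Andrews, B., Calder, M., and Davis, R.~A. (2009).  Maximum likelihood
estimation for $\alpha$-stable autoregressive processes.  \emph{Annals of
Statistics}, 37:1946--1982.

\bibitem[Azzalini and Capitanio(2003)]{AC}
Azzalini, A. and Capitanio, A. (2003).  Distributions generated by perturbation
of symmetry with emphasis on a multivariate skew $t$-distribution.
\emph{Journal of the Royal Statistical Society B}, 65:367--389.

\bibitem[Billingsley(1999)]{Bil}
Billingsley, P. (1999).  \emph{Convergence of Probability Measures}, 2nd
edition.  Wiley.

\bibitem[Cardoso and Laheld(1996)]{CL}
Cardoso, J.-F. and Laheld, B.~H. (1996).  Equivariant adaptive source
separation.  \emph{IEEE Transactions on Signal Processing}, 44:3017--3030.

\bibitem[Chen et~al.(2026)]{CHT}
Chen, X., Hansen, P.~R., and Tong, C. (2026).  Convolution skew-$t$
distributions.  arXiv:2610.41171.

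\bibitem[Cox(2020)]{Cox}
Cox, G. (2020).  Almost sure uniqueness of a global minimum without convexity.
\emph{Annals of Statistics}, 48:584--606.

\bibitem[Davis et~al.(1992)]{DKL}
Davis, R.~A., Knight, K., and Liu, J. (1992).  M-estimation for autoregressions
with infinite variance.  \emph{Stochastic Processes and their Applications},
40:145--180.

\bibitem[Davis and Ng(2021)]{DN}
Davis, R.~A. and Ng, S. (2021).  Time series estimation of the dynamic effects
of disaster-type shocks.  arXiv:2107.06663.

\bibitem[Fern\'andez and Steel(1999)]{FS}
Fern\'andez, C. and Steel, M.~F.~J. (1999).  Multivariate Student-$t$
regression models: pitfalls and inference.  \emph{Biometrika}, 86:153--167.

\bibitem[Hansen and Tong(2024)]{HT}
Hansen, P.~R. and Tong, C. (2024).  Convolution-$t$ distributions.
arXiv:2404.00864.

\bibitem[Ley and Paindaveine(2010)]{LP}
Ley, C. and Paindaveine, D. (2010).  On Fisher information matrices and profile
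log-likelihood functions in generalized skew-elliptical models.  \emph{Metron},
68:235--250.

\bibitem[Pimentel(2012)]{Pim}
Pimentel, L.~P.~R. (2012).  On the location of the maximum of a continuous
stochastic process.  arXiv:1207.4469.

\bibitem[Shereshevski et~al.(2001)]{SYM}
Shereshevski, Y., Yeredor, A., and Messer, H. (2001).  Super-efficiency in
blind signal separation of symmetric heavy-tailed sources.  In \emph{IEEE
Workshop on Statistical Signal Processing}.

\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A.~B. (2009).  \emph{Introduction to Nonparametric Estimation}.
Springer.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
van~der Vaart, A.~W. and Wellner, J.~A. (1996).  \emph{Weak Convergence and
Empirical Processes}.  Springer.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949).  Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20:595--601.

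\end{thebibliography}

\appendix

\section{Proofs for identification, rates, and information}

Throughout the appendices, $c$ and $C$ are positive constants that may change
from line to line and are uniform for true parameters near $\theta_0$.  Put
$w(u)=1+\log(1+\|u\|)$ and $\kappa=\min(\underline\nu,1)$.

\subsection{Bounds for one subvector}

\begin{lemma}[Log-density bounds]\label{lem:smooth}
Let $z(u)=(1,u')'/(1+\|u\|^2)^{1/2}$.  There is a function $\Phi(z,\beta)$,
infinitely differentiable for $z\ne0$, such that
\begin{equation}\label{eq:rep}
 L(u;\beta)=-\tfrac12(\nu+d)\log(1+\|u\|^2)+\Phi\{z(u),\beta\}.
\end{equation}
The following statements hold uniformly for $\beta$ in a compact set.
\begin{enumerate}[label=(\alph*)]
\item $p(u;\beta)\asymp(1+\|u\|)^{-\nu-d}$.  As $\rho\to\infty$,
$\rho^{\nu+d}p(\rho\omega;\beta)$ converges, uniformly over unit vectors
$\omega$, to
\[
 \Upsilon(\omega;\beta)=
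 \frac{C_{d,\nu}}{|\Omega|^{1/2}(\omega'\Omega^{-1}\omega)^{(\nu+d)/2}}\,
 T_1\!\left\{\frac{\sqrt{\nu+d}\,\eta'\omega}
 {(\omega'\Omega^{-1}\omega)^{1/2}};\nu+d\right\}>0.
\]
\item The derivatives of $L$ in $\beta$ of order at most three are bounded by
$Cw(u)$.  Its first and second derivatives in $u$ are bounded.
\item $|L(u+x;\beta)-L(u;\beta)|\le C\log(1+\|x\|)$ for all $u$ and $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=(z_0,z_1')'$ and
$P=\nu z_0^2+(z_1-z_0\xi)'\Omega^{-1}(z_1-z_0\xi)$, which is positive for
$z\ne0$.  At $z=z(u)$ we have $\nu+Q=(1+\|u\|^2)P$, and the argument of $T_1$
is $\sqrt{\nu+d}\,\eta'(z_1-z_0\xi)/\sqrt P$.  This gives \eqref{eq:rep}.
Parts (a) and (b) follow because $z(u)$ lies on the unit sphere,
$z(\rho\omega)\to(0,\omega')'$, and $\partial/\partial u=-\partial/\partial\xi$.
Part (c) follows from (b) if $\|x\|\le1$.  Otherwise use the boundedness of
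$\Phi$ and the inequality $1+\|u+x\|\le(1+\|u\|)(1+\|x\|)$.
\end{proof}

These bounds justify differentiating $\int p=1$ twice.  Thus the score has mean
zero, the expected Hessian is minus the information, and the information is
continuous in $\beta$.  For $\nu_k>1$, integration by parts gives
$\E\{U_kg_k(U_k)'\}=-I$.

In the next lemma, we fix a subvector, suppress its index, and write $d$ for
its dimension.  Expectations and $g$ are taken at $\theta_T$ before the limit
and at $\theta_0$ in the limit.

\begin{lemma}[Truncated moments]\label{lem:tail}
Let $X=rU$ and $\bar X=X1\{\|X\|\le\varepsilon\}$, where $0<\varepsilon\le1$.
\begin{enumerate}[label=(\alph*)]
\item For $\lambda,\rho\in(0,1]$,
\[
 \lambda^2\psi(\rho)\le\psi(\lambda\rho)\le C\lambda^\kappa\psi(\rho),\qquad
 \E\log^2(1+\rho\|U\|)\le C\psi(\rho).
\]
\item $\sqrt T\,r\to1/\sigma$.
\item If $\nu_0\ge2$, then $T\Pr(\|X\|>a)\to0$ for every $a>0$, and
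\[
 T\E(\bar X\bar X')\to I/d,\qquad \sqrt T\,\E\bar X\to\E(U)/\sigma,\qquad
 \sqrt T\,\E\{\bar Xg(U)'\}\to-I/\sigma.
\]
\item If $\nu_0<2$, then $T\Pr(X\in\cdot)$ converges in total variation on
$\{\|x\|>\varepsilon\}$ to the intensity measure $\Pi$ of the points $x_j$ in
\eqref{eq:W}.  Moreover,
$\limsup_TT\E\|\bar X\|^2\le C\varepsilon^{2-\nu_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p(u)+p(-u)=2t_d(u;0,I,\nu)$, even functions of $U$ have the same
expectation as under the spherical Student law.  Hence
$\bar F(x)=\Pr(\|U\|>x)\asymp(1+x)^{-\nu}$, and $x^\nu\bar F(x)$ converges,
locally uniformly in $\nu$, to the constant $c_l$ defined after
\eqref{eq:three}.  Also,
\begin{equation}\label{eq:psi}
 \psi(\rho)=\int_0^12y\bar F(y/\rho)\,dy.
\end{equation}

(a) The first inequality is immediate from the definition of $\psi$.  For the
second, use $\bar F\{y/(\lambda\rho)\}\le C\lambda^\kappa\bar F(y/\rho)$ on
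$y\ge\rho$.  The range $y<\rho$ contributes at most
$C\int_0^\rho y(\lambda\rho/y)^\kappa dy\le C\lambda^\kappa\rho^2$, and
$\rho^2\le\psi(\rho)/\psi(1)$.  For the logarithmic moment, the event
$\rho\|U\|\le1$ contributes at most $\psi(\rho)$, while
$\Pr(\rho\|U\|>y)\le Cy^{-\kappa}\bar F(1/\rho)\le Cy^{-\kappa}\psi(\rho)$ for
$y\ge1$.

(b) Part (a) gives $r\to0$, and $1/(Tr^2)=\E\min(\|U\|^2,r^{-2})$.  This tends
to $\sigma^2$, by dominated convergence of the densities if $\nu_0>2$ and by
Fatou's lemma otherwise.

(c) For $\lambda\in(0,1)$ and large $T$, \eqref{eq:psi} gives
$1\ge cTr^{\nu_T}\int_\lambda^1y^{1-\nu_T}dy$, with $c$ independent of
$\lambda$.  Letting $T\to\infty$ and then $\lambda\to0$ shows that
$Tr^{\nu_T}\to0$, which proves the first claim.  Together with
\eqref{eq:rate}, it implies $T\E\|\bar X\|^2\to1$.  The matrix
$\E(\bar X\bar X')$ is a multiple of $I$, because $\bar X\bar X'$ is even in
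$U$.  The last two limits follow from (b), since $U$ is uniformly integrable
and $g$ is bounded.

(d) Dominated convergence in \eqref{eq:psi} gives
$Tr^{\nu_T}\to(1-\nu_0/2)/c_l$.  The density of $T\Pr(X\in\cdot)$ is
$Tr^{-d}p(x/r)$.  By Lemma \ref{lem:smooth}(a), it is bounded by
$C\|x\|^{-d-\nu_T}$ and converges pointwise to a multiple of
$\|x\|^{-d-\nu_0}\Upsilon(x/\|x\|;\beta_0)$.  The limit assigns mass
$(1-\nu_0/2)y^{-\nu_0}$ to $\{\|x\|>y\}$, so it is the density of $\Pi$.  Both
claims follow from the bound on the density.
\end{proof}

The first and third cases of \eqref{eq:three} were obtained in this proof.  For
$\nu=2$ we have $c_l=d$, so \eqref{eq:psi} gives
$\psi(\rho)\sim2d\rho^2\log(1/\rho)$, which yields the second case.

\subsection{Proof of Proposition \ref{prop:id}}

We first check that $p(\cdot;\beta)$ determines $\beta$.  Its decay rate
determines $\nu$, and hence $\Upsilon$.  The sum
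$\Upsilon(\omega)+\Upsilon(-\omega)$ determines
$|\Omega|^{1/2}(\omega'\Omega^{-1}\omega)^{(\nu+d)/2}$, which fixes $\Omega$ up
to a scalar factor.  The expression is homogeneous of degree $-\nu/2\ne0$ in
$\Omega$, so it also fixes that factor.  Next, $\Upsilon$ determines $\eta$.
Finally, $\xi$ is determined because no probability law is invariant under a
nonzero translation.

Put $A_k=E_k'\Xi^{-1}$.  By Lemma \ref{lem:smooth}(a), for every $v\in\R^n$,
\[
 \lim_{\rho\to\infty}\frac{-\log f_\theta(\rho v)}{\log\rho}
 =\sum_k(\nu_k+n_k)1\{A_kv\ne0\}.
\]
The set where this function is below its maximum is $\bigcup_k\ker A_k$.  None
of the kernels contains another, and a subspace contained in a finite union of
subspaces lies in one of them.  The kernels are therefore the maximal subspaces
of this set, and $f_\theta$ determines them.

If $f_\theta=f_{\widetilde\theta}$, it follows that after a permutation the
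partitions agree and $\widetilde A_k=B_kA_k$ with $B_k$ nonsingular.  The
vector $\widetilde A_k(Y-\widetilde\mu)$ then has the two skew-$t$ parameters
\[
 \big(\widetilde A_k(\mu-\widetilde\mu),\,B_kB_k',\,(B_k')^{-1}\alpha_k,\,\nu_k\big)
 \quad\text{and}\quad(0,I,\widetilde\alpha_k,\widetilde\nu_k).
\]
Equating them proves equivalence, with $Q_k=B_k'$.  The converse holds because
$Q_k'U_k\sim\ST_{n_k}(0,I,Q_k'\alpha_k,\nu_k)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:info}}

Suppose that $b'\I_kb=0$ for $b=(\dot\xi,\dot\Omega,\dot\eta,\dot\nu)$, and put
$d=n_k$.  By continuity, $b's_k(u)=0$ for all $u$.  Equation \eqref{eq:rep}
gives $b's_k(\rho\omega)=-\dot\nu\log\rho+O(1)$, so $\dot\nu=0$.  The derivative
of $\Phi$ in direction $b$ therefore vanishes at every $z(u)$, and by
continuity at every $(0,\omega')'$.  Thus the derivative of
$\Upsilon(\omega;\beta)$ vanishes.  Adding the identities for $\omega$ and
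$-\omega$ gives
\[
 \tr\dot\Omega=(\nu_k+d)\,\omega'\dot\Omega\omega\qquad\text{whenever }\|\omega\|=1.
\]
Averaging over $\omega$ shows that $\tr\dot\Omega=0$, and hence $\dot\Omega=0$.
The derivative of $\Upsilon$ is now a positive multiple of $\dot\eta'\omega$,
so $\dot\eta=0$.  Finally, $\dot\xi'g_k\equiv0$ forces $\dot\xi=0$, since a
density cannot be constant along all lines in one direction.  Thus
$\I_k\succ0$, and its location block $\mathcal J_k$ is positive definite too.

Now suppose that $h_G'\I h_G=0$.  Then $H_l=0$ for $l\in\K_=$, and $S(h)$
vanishes identically as a function of $u$.  For $l\in\K_>$, fix $u_{-l}$, set
$u_l=\rho\omega$, divide by $\rho$, and let $\rho\to\infty$.  Since $s_l$ grows
logarithmically and $g_l$ is bounded, we obtain
$\sum_{k\ne l}g_k(u_k)'H_{kl}\omega=0$.  The second moment of this sum is
$\sum_{k\ne l}\omega'H_{kl}'\mathcal J_kH_{kl}\omega$, so $H_l=0$.  It remains
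that $\sum_kb_k'\I_kb_k=0$, which gives $b=0$. \hfill$\square$

\section{Proofs for maximum likelihood theory}\label{app:mle}

\subsection{Proofs of Proposition \ref{prop:W} and Theorem \ref{thm:main}}

Write $\Lambda_T(h)=\sum_tm(U_t;\beta,M)$, with $h$ and $(\beta,M)$ related by
\eqref{eq:local}.  The limit process is
\[
 \Lambda(h)=h_G'Z-\tfrac12h_G'\I h_G+\sum_{l\in\K_<}W_l(H_l),
\]
where $Z\sim N(0,\I)$ and the $W_l$ are independent.  To see that it is well
defined, note that $\sum_j\|x_j\|^2<\infty$ almost surely when $\nu_l<2$.  The
vectors $\nabla F_l(e_j)$ are bounded, centered, and independent of one another
and of the $x_j$.  Hence $\Sigma_l=\sum_j\nabla F_l(e_j)x_j'$ converges almost
surely.  Since $\nabla^2F_l$ is bounded, \eqref{eq:W} converges locally
uniformly, and
\begin{equation}\label{eq:W0}
 \big|W_l(H)+\tr(H'\Sigma_l)\big|\le C\|H\|^2\sum_j\|x_j\|^2 .
\end{equation}

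Step 1 below confines the estimator to a neighborhood of $\theta_0$, and Step 2
proves convergence of $\Lambda_T$.  Steps 3 and 4 exclude maximizers at
intermediate distances.  Steps 5 and 6 identify the limit.

\subsection*{Step 1: global consistency}

We show that, for each open neighborhood $\mathcal N$ of $\theta_0$, with
probability tending to one,
\begin{equation}\label{eq:cons}
 \text{every $\theta\in\Theta$ with $\ell_T(\theta)\ge\ell_T(\theta_T)$ is
 equivalent to a point of $\mathcal N$.}
\end{equation}
Taking $\mathcal N$ relatively compact then proves Theorem \ref{thm:main}(i).
By Scheff\'e's lemma, $f_{\theta_T}\to f_{\theta_0}$ in $L^1$.  By Lemma
\ref{lem:smooth} and Chebyshev's inequality, $\ell_T(\theta_T)/T$ converges in
probability to the finite number $\ell_0=\E_{\theta_0}\log f_{\theta_0}(Y)$.

For $x\ge0$ and $\nu\ge\underline\nu$, monotonicity of $a\log(1+x/a)$ in $a$
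gives
\[
 (\nu+d)\log(1+x/\nu)\ge(\underline\nu+d)\log\{1+x/(\underline\nu+d)\}.
\]
The Student normalizing constant is bounded on $[\underline\nu,\infty)$.
Uniformly in $\alpha$ and $\nu$, therefore,
\begin{equation}\label{eq:upper}
 L(u;0,I,\alpha,\nu)\le C-\tfrac12(\underline\nu+d)\log(1+\|u\|^2).
\end{equation}
Choose $\epsilon>0$ with $(1-\epsilon)(\underline\nu+d)\ge d+\underline\nu/2$
for all $d\le n$.  By absolute continuity and compactness, there is
$\tau\in(0,1)$ such that every slab $\{y:|v'y-a|\le\tau\}$ with
$\|v\|^2+a^2=1$ has probability at most $\epsilon/2$ under $\theta_0$.  Slabs
form a Vapnik--Chervonenkis class, for which the uniform law of large numbers
holds uniformly in the sampling law.  With probability tending to one, no such
slab contains more than $\epsilon T$ observations.

Let $R_k$ be the largest row norm of $E_k'\Xi^{-1}(I,\mu)$.  On the preceding
event, $\|E_k'\Xi^{-1}(Y_t-\mu)\|\ge\tau R_k$ for at least $(1-\epsilon)T$
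observations.  Hence, for all $\theta\in\Theta$,
\[
 \ell_T(\theta)/T\le C+\log|\det\Xi^{-1}|
 -\sum_k(n_k+\underline\nu/2)\log^+R_k.
\]
Hadamard's inequality gives $\log|\det\Xi^{-1}|\le\sum_kn_k\log^+R_k$.  If
$\ell_T(\theta)/T\ge\ell_0-1$, it follows that the $R_k$ are bounded above and
$|\det\Xi^{-1}|$ is bounded away from zero.  Thus $(\mu,\Xi)$ lies in a fixed
compact set on which $\Xi$ is nonsingular.

For the remaining parameters, we use the method of \citet{Wald}.  Compactify by
allowing $\nu_k=\infty$, which gives a skew-normal subvector, and by allowing
$\alpha_k$ to be infinite in a direction $\omega$, in which case $T_1$ is
replaced by $1\{\omega'u\ge0\}$.  On the resulting compact parameter set, each
$f_\theta$ is a probability density, and $f_\theta(y)$ is bounded and jointly
upper semicontinuous in $(\theta,y)$.

No added point has density $f_{\theta_0}$.  At such a point, either the density
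vanishes on a half-space or some nonzero linear function of $Y$ has Gaussian
tails, whereas $f_{\theta_0}(y)\ge c(1+\|y\|)^{-C}$.  By Proposition
\ref{prop:id} and Jensen's inequality, $\E_{\theta_0}\log f_\theta(Y)<\ell_0$
for every $\theta$ not equivalent to $\theta_0$.  Monotone convergence provides,
for each such $\theta$, a closed neighborhood $\mathcal O$ and a finite $a$
such that
\[
 \E_{\theta_0}\max\Big\{\sup_{\theta'\in\mathcal O}\log f_{\theta'}(Y),-a\Big\}<\ell_0 .
\]
The integrand is bounded, so its sample mean under $\theta_T$ converges in
probability to this expectation.  The points of the compactified set that are
not equivalent to a point of $\mathcal N$ form a compact set.  Covering it by
finitely many such neighborhoods proves \eqref{eq:cons}.

\subsection*{Step 2: convergence of the local likelihood}

We show that $\Lambda_T\Rightarrow\Lambda$ in the uniform topology on any fixed
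closed ball of values of $h$.  Suprema in this step are over that ball, and
derivatives of $L$ are evaluated at $\beta_{kT}$.

Fix $\varepsilon\in(0,1]$, let $X_l$ and $\bar X_l$ be as in Lemma
\ref{lem:tail}, and put $\widetilde X_l=X_l-\bar X_l$.  Call $U_l$
\emph{extreme} if $\widetilde X_l\ne0$.  By \eqref{eq:rate}, this has
probability at most $1/(\varepsilon^2T)$.  Let $\iota x$ be the increment of
$\beta_k$ that adds $x$ to its location, so that
$L(u-x;\beta)=L(u;\beta+\iota x)$ and $s_k'\iota=-g_k'$.  Put
\[
 \phi_k(v)=L(U_k;\beta_{kT}+v)-L(U_k;\beta_{kT}),\qquad
 v_k=\frac{b_k}{\sqrt T}+\iota\sum_{l\ne k}H_{kl}\bar X_l .
\]
The vector $v_k$ is independent of $U_k$, and
\begin{equation}\label{eq:v}
 \sup\|v_k\|\le C(\varepsilon+T^{-1/2}),\qquad \E\sup\|v_k\|^2\le C/T.
\end{equation}
One observation contributes
$m=\log\det(I-M)+\sum_k\phi_k(v_k+\iota\sum_{l\ne k}H_{kl}\widetilde X_l)$ to
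$\Lambda_T$.  We compare $m$ with the sum of
\[
 \bar m=\log\det(I-M)+\sum_k\phi_k(v_k)\qquad\text{and}\qquad
 \widetilde m=\sum_l\sum_{k\ne l}\phi_k(\iota H_{kl}\widetilde X_l).
\]

\emph{Separation of the two parts.}  The difference $m-\bar m-\widetilde m$ is
zero if no subvector is extreme.  The probability that some observation in the
sample has two extreme subvectors is $O(1/T)$.  If only $U_l$ is extreme, the
difference is
\[
 \sum_{k\ne l}\{\phi_k(v_k+\iota H_{kl}X_l)-\phi_k(\iota H_{kl}X_l)-\phi_k(v_k)\}.
\]
By Lemma \ref{lem:smooth}(b), its absolute value is at most
$Cw(X_l)\sum_{k\ne l}w(U_k)\|v_k\|$.  On this event $\bar X_l=0$, so the last
sum is a function of $U_{-l}$, and its supremum has expectation $O(T^{-1/2})$.
Lemma \ref{lem:tail}(a) gives $\E\{w(X_l);\|X_l\|>\varepsilon\}=O(1/T)$.  Hence
$\sum_t\sup|m_t-\bar m_t-\widetilde m_t|\to0$ in probability for each fixed
$\varepsilon$.

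\emph{The Gaussian part.}  Let $\ddot L_k$ be the Hessian of $L(U_k;\cdot)$.
Then
\[
 \phi_k(v_k)=s_k'v_k+\tfrac12v_k'\ddot L_kv_k+O\{w(U_k)\|v_k\|^3\}.
\]
By \eqref{eq:v} and independence, the remainders summed over $t$ have expected
supremum at most $C(\varepsilon+T^{-1/2})$.

Let $v_k^\circ$ be $v_k$ without the terms $l\in\K_<$.  For such $l$, the sum
$\sum_tg_k(U_{kt})\bar X_{lt}'$ is centered, and by Lemma \ref{lem:tail}(d) its
second moment is eventually at most $C\varepsilon^{2-\nu_{l0}}$.  The same
lemma, \eqref{eq:v}, and the Cauchy--Schwarz inequality control the quadratic
terms that contain $\bar X_l$.  Replacing $v_k$ by $v_k^\circ$ in the summed
linear and quadratic terms thus causes an error whose expected supremum is
eventually at most $C\sum_{l\in\K_<}\varepsilon^{1-\nu_{l0}/2}$.

The remaining linear term is $\sum_ks_k'v_k^\circ=h_G'\zeta$ for a centered
vector $\zeta$.  In its square, any product in which $U_k$ enters only through
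one factor $s_k$ has mean zero.  Consequently,
\begin{equation}\label{eq:var}
 T\E(h_G'\zeta)^2=\sum_kT\E(v_k^{\circ\prime}\I_{kT}v_k^\circ)
 +\sum_{\substack{k,l\notin\K_<\\k\ne l}}
 T\tr\{H_{kl}\E(\bar X_lg_l')H_{lk}\E(\bar X_kg_k')\},
\end{equation}
where $\I_{kT}\to\I_k$ is the information at $\beta_{kT}$.  Insert the limits
in Lemma \ref{lem:tail}(c) and compare with the same expansion of
$\E\{S(h)^2\}$.  The whole expression tends to $h_G'\I h_G$, and its second sum
tends to
\[
 \tau(h)=\sum_{k\ne l}\tr(H_{kl}H_{lk})/(\sigma_k\sigma_l).
\]
The $s_k$ have bounded fourth moments, the $g_k$ are bounded, and Lemma
\ref{lem:tail}(c) gives $T\E\|\bar X_l\|^4\to0$ for $l\notin\K_<$.  Hence
$T\E\|\zeta\|^4\to0$ and $T\E\sup\|v_k^\circ\|^4\to0$.

The quadratic term $\sum_{t,k}v_{kt}^{\circ\prime}\ddot L_{kt}v_{kt}^\circ$ is
therefore a polynomial in $h$ whose coefficients have vanishing variances.  Its
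mean is minus the first sum in \eqref{eq:var}, so it converges uniformly in
probability to $-h_G'\I h_G+\tau(h)$.  Since $\tr M=0$, Lemma
\ref{lem:tail}(b) gives
\[
 T\log\det(I-M)=-\tfrac T2\tr(M^2)+O(T^{-1/2})\to-\tfrac12\tau(h).
\]
The two terms in $\tau(h)$ cancel.  We have shown that
\begin{equation}\label{eq:expansion}
 \Lambda_T(h)=h_G'\sum_t\zeta_t-\tfrac12h_G'\I h_G+\sum_t\widetilde m_t(h)
 +R_{T,\varepsilon}(h),
\end{equation}
where $\lim_{\varepsilon\to0}\limsup_T\Pr(\sup|R_{T,\varepsilon}|>a)=0$ for
every $a>0$.

\emph{The Poisson part.}  By Lemma \ref{lem:tail}(c), the terms of
$\sum_t\widetilde m_t$ with $l\notin\K_<$ vanish with probability tending to
one, and we omit them.  Let $W_l^\varepsilon$ be the finite sum \eqref{eq:W}
over $\|x_j\|>\varepsilon$.  Let $V$ be a linear combination of finitely many
values $\widetilde m(h)$, and let $V_\infty$ be the same combination for
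$\sum_lW_l^\varepsilon$.  On $\{\|x\|>\varepsilon\}$, $T$ times the law of
$(X_l,U_{-l})$ converges in total variation to the intensity of the marked
points $(x_j,e_j)$, by Lemma \ref{lem:tail}(d).  Two simultaneous extremes have
probability $O(T^{-2})$.  Bounded convergence and the formula for the
characteristic function of a Poisson sum give
\[
 \exp\{T\E(e^{iV}-1)\}\to\E e^{iV_\infty}.
\]
For a fixed vector $a$, the moment limits above give
$T\E(e^{ia'\zeta}-1)\to-\frac12a'\I a$.  By H\"older's inequality,
\[
 T\E|(e^{ia'\zeta}-1)(e^{iV}-1)|
 \le C(T\E\|\zeta\|^4)^{1/4}\{T\Pr(V\ne0)\}^{3/4}\to0.
\]
The joint characteristic function of $(\sum_t\zeta_t,\sum_tV_t)$ therefore
factorizes in the limit.  The process $\sum_t\widetilde m_t$ is tight, because
it vanishes at zero and has Lipschitz constant at most
$C\sum_{t,l}\|\widetilde X_{lt}\|=O_p(1)$.  It follows that
$(\sum_t\zeta_t,\sum_t\widetilde m_t)\Rightarrow(Z,\sum_lW_l^\varepsilon)$ with
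independent components.

Finally, $W_l^\varepsilon\to W_l$ locally uniformly almost surely as
$\varepsilon\to0$.  Together with \eqref{eq:expansion}, these are the hypotheses
of the approximation theorem of \citet[Theorem 3.2]{Bil}, and
$\Lambda_T\Rightarrow\Lambda$ follows.

\subsection*{Step 3: a lower bound for the Kullback--Leibler divergence}

For a reference value $\theta^*$, put
\[
 \D^2=\D(\beta,M)^2=\|\beta-\beta^*\|^2+\sum_l\psi_l(\|M_l\|).
\]
If $\|M_l\|\le1$ and $r_l\le1$, Lemma \ref{lem:tail}(a) gives
\begin{equation}\label{eq:compare}
 T\psi_l(\|M_l\|)\le C\|H_l\|^\kappa\ \text{ if }\|H_l\|\le1,\qquad
 T\psi_l(\|M_l\|)\ge c\|H_l\|^\kappa\ \text{ if }\|H_l\|\ge1.
\end{equation}
We claim that there are $c,\delta_0>0$ such that, for all $\theta^*$ in a
neighborhood of $\theta_0$,
\begin{equation}\label{eq:KL}
 -\E_{\theta^*}m(U;\beta,M)\ge c\,\D^2\qquad\text{whenever }\D\le\delta_0 .
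\end{equation}

If not, there are $\theta_j^*\to\theta_0$ and points $(\beta_j,M_j)$ with
$0<\D_j\to0$ whose divergences are $o(\D_j^2)$.  Set
$T_j=\lceil\D_j^{-2}\rceil$, and let $h_j$ be the corresponding local parameter
at sample size $T_j$.  Since $T_j\D_j^2\to1$, \eqref{eq:compare} shows that
$h_j$ is bounded and bounded away from zero.  Pass to a subsequence along which
$T_j$ is strictly increasing and $h_j\to h\ne0$.  Step 2 applies to every
convergent sequence of true values, so
$\Lambda_{T_j}(h_j)\Rightarrow\Lambda(h)$ under $\theta_j^*$.

The divergence between the two $T_j$-fold product measures tends to zero.  By
Pinsker's inequality, their likelihood ratio tends to one in probability.  Thus
$\Lambda(h)=0$ almost surely.  However, $\Lambda(h)$ is a sum of independent
terms, at least one of which is nondegenerate.  If $h_G\ne0$, this holds for
the Gaussian term by Proposition \ref{prop:info}.  If $H_l\ne0$ for some
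$l\in\K_<$, then $W_l(H_l)$ has the independent compound Poisson summand
$W_l^1(H_l)$.  Its jumps are not almost surely zero, because $H_lx\ne0$ for
almost every $x$ and $F_l$ is not invariant under any nonzero translation.
This contradiction proves \eqref{eq:KL}.

\subsection*{Step 4: the rate of the global maximizer}

Decrease $\delta_0$ so that $\D\le(K+1)\delta_0$ implies that $\|M\|\le1/2$ and
that $\beta$ lies in a fixed compact set.  Let $m^\circ$ be $m$ without its
nonrandom determinant term.  On this range, Lemma \ref{lem:smooth}(b) and (c)
give
\begin{equation}\label{eq:lip}
 |m^\circ(u;\beta,M)-m^\circ(u;\beta',M')|
 \le Cw(u)\|\beta-\beta'\|+C\sum_l\log(1+\|M_l-M_l'\|\|u_l\|).
\end{equation}
For $\delta\le\delta_0$, the set $\{\D\le\delta\}$ lies in a product of balls
with radii $\delta$ and $\rho_l=\psi_l^{-1}(\delta^2)$.  For
$\lambda\in(0,1]$, cover this product by $(C/\lambda)^q$ cells with radii
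$\lambda\delta$ and $\lambda\rho_l$.  By \eqref{eq:lip} and Lemma
\ref{lem:tail}(a), the functions $m^\circ$ from one cell lie in a bracket with
squared $L^2$ size at most
\[
 C\lambda^2\delta^2+C\sum_l\psi_l(\lambda\rho_l)\le C\lambda^\kappa\delta^2 .
\]
Thus $\{m^\circ:\D\le\delta\}$ has an envelope with $L^2$ norm at most
$C\delta$, and its $L^2$ bracketing numbers satisfy
$N(a)\le(C\delta/a)^{2q/\kappa}$ for $a\le\delta$.

For any class with envelope $F$, the expected supremum of the absolute value of
the empirical process is at most a universal constant times
$\int_0^{\|F\|_2}\{1+\log N(a)\}^{1/2}da$ \citep[Theorem 2.14.2]{VW}.  Hence
\[
 \E\sup_{\D\le\delta}|\Lambda_T-\E\Lambda_T|\le C\sqrt T\,\delta.
\]
On the part of the shell $2^{j-1}\le\sqrt T\D<2^j$ where $\D\le\delta_0$,
\eqref{eq:KL} gives $\E\Lambda_T\le-c4^j$.  For large $j$, Markov's inequality
bounds the probability that $\Lambda_T\ge-1$ somewhere on this set by
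$C2^{-j}$.  Summing over shells yields, for all large $J$ and $T$,
\begin{equation}\label{eq:tight}
 \Pr\Big(\sup_{2^J/\sqrt T\le\D\le\delta_0}\Lambda_T\ge-1\Big)\le C2^{-J}.
\end{equation}
By \eqref{eq:cons}, \eqref{eq:compare}, and \eqref{eq:tight}, the supremum of
$\|h\|$ over all $\theta\in\Theta$ with $\ell_T(\theta)\ge\ell_T(\theta_T)$ is
$O_p(1)$.

The bound also passes to the limit.  Apply Step 2 and the portmanteau theorem
on $R\le\|h\|\le R'$, and let $R'\to\infty$.  This gives
$\Pr\{\sup_{\|h\|\ge R}\Lambda(h)>-1\}\to0$ as $R\to\infty$.  Since
$\Lambda(0)=0$, the process $\Lambda$, and hence each $W_l$, almost surely
attains its supremum.

\subsection*{Step 5: uniqueness and absence of atoms}

We differentiate the maximum with respect to the noise, an idea used in related
forms by \citet{Pim} and \citet{Cox}.  Fix $l\in\K_<$, suppress it, and put
$g=\nabla F$.  Since $F(e)\to-\infty$ as $\|e\|\to\infty$, the function
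$F(e)-v'e$ has a local maximum for every sufficiently small $v$.  The range of
$g$ therefore contains an open set.  By Sard's theorem and the inverse function
theorem, $g$ is injective on some open ball $\mathcal O$.

Almost surely, $x_j\to0$, infinitely many $e_j$ lie in the concentric ball with
half the radius of $\mathcal O$, and any $n_l$ of the $x_j$ are linearly
independent.  On this event, for all matrices $H$ and $H'$,
\begin{equation}\label{eq:inject}
 g(e_j-Hx_j)=g(e_j-H'x_j)\ \text{ for all }j\quad\Longrightarrow\quad H=H'.
\end{equation}

Fix $j$ and condition on all the random variables except $e_j$.  Let $W(H;e)$
be the criterion with $e_j=e$, and put $\overline W(e)=\sup_HW(H;e)$.  This
function is finite by Step 4 and Lipschitz because $g$ is bounded.  By
Rademacher's theorem, it is almost surely differentiable at $e_j$.  If $H$ is a
maximizer, then $\overline W(e)-W(H;e)$ is nonnegative and vanishes at $e_j$,
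so
\begin{equation}\label{eq:envelope}
 \nabla\overline W(e_j)=g(e_j-Hx_j)-g(e_j).
\end{equation}
The left side does not depend on the choice of maximizer.  As this holds for
all $j$, \eqref{eq:inject} proves uniqueness.

The gradient of a Lipschitz function is zero almost everywhere on any given
level set.  Thus, for fixed $a$, \eqref{eq:envelope} and \eqref{eq:inject}
imply that $H^*=0$ almost surely on $\{\max W=a\}$.  By \eqref{eq:W0}, this
requires $\Sigma=0$.  Given all variables except $e_1$, the equation $\Sigma=0$
allows at most one value of $g(e_1)$.  That event has probability zero, because
$g$ is real analytic and nonconstant.  This completes the proof of Proposition
\ref{prop:W}.

\subsection*{Step 6: convergence of the maximizer}

The process $\Lambda$ is continuous and has the unique maximizer
$(\I^{-1}Z,\{H_l^*\})$.  The maximizers $\widehat h$ are tight by Step 4, and
$\Lambda_T\Rightarrow\Lambda$ on every ball by Step 2.  Under these three
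conditions, the argmax theorem \citep[Theorem 3.2.2]{VW} gives convergence in
distribution of $\widehat h$ to the maximizer of $\Lambda$.  This is
\eqref{eq:limit}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:norm}}

By Theorem \ref{thm:main} and Lemma \ref{lem:tail}(b),
$\sqrt T\widehat M_l=\widehat H_l/\sigma_l+o_p(1)$.  The delta method gives
$\sqrt T(\widehat\vartheta_T-\vartheta_0)=A\widehat h_G+o_p(1)$.  Since
$\dot\Psi$ is invertible, the rank of $A$ is the dimension of
$(b,\{H_l:l\in\K_>\})$.  If all indices exceed two, $A$ is invertible, and the
chain rule shows that the information for $\vartheta$ is
$(A')^{-1}\I A^{-1}$. \hfill$\square$

\section{Proofs for likelihood-ratio inference and sharpness}

\subsection{Proof of Theorem \ref{thm:lr}}

Both null sets contain $\theta_T$.  By Step 4 of Appendix \ref{app:mle}, the
restricted and unrestricted suprema are attained in a fixed ball of local
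parameters, outside an event of arbitrarily small limiting probability.  There
the symmetry restriction sets the $\eta$-coordinates of $b$ to zero.  By
\eqref{eq:dist}, the restriction $\Theta(\V)$ is $H_l=0$, since the other latent
subspaces stay away from $\V$.  By Step 2, each statistic converges to twice
the difference between the unrestricted and restricted maxima of $\Lambda$.

If the restriction is a subspace of codimension $j$ in $h_G$, the Poisson terms
cancel and the Gaussian term gives $\chi_j^2$.  If it is $H_l=0$ with
$l\in\K_<$, all other terms cancel and the limit is $2\max W_l$.  This proves
(i) and (ii).

For (iii), we first show that $\theta\mapsto G_l(\cdot;\theta)$ is weakly
continuous on $\Theta^\circ$.  Given $\theta^{(j)}\to\theta_0$, use (ii) at each
fixed $\theta^{(j)}$ to choose increasing $T_j$ for which the law of the
statistic is within L\'evy distance $1/j$ of $G_l(\cdot;\theta^{(j)})$.  By (ii)
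along the resulting sequence, these laws converge to $G_l(\cdot;\theta_0)$,
which proves continuity.

By \eqref{eq:cons}, $\widetilde\theta_T$ has a representative that converges in
probability to $\theta_0$.  Equivalent parameters give the same distribution of
the statistic, and hence the same $G_l$.  It follows that
$G_l(\cdot;\widetilde\theta_T)$ converges weakly, in probability, to
$G_l(\cdot;\theta_0)$.  So does the distribution of the statistic in samples
from $\widetilde\theta_T$, because (ii) holds along every convergent sequence.
The limit is continuous by Proposition \ref{prop:W}, so in both cases the
convergence is uniform.  Part (iii) now follows from (ii) and the probability
integral transform. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:sharp}}

(i) Relative to $\theta_0$, give $\theta_T'$ the coordinates $\beta=\beta_0$,
$\|M_l\|=zr_l$, and $M_k=0$ for $k\ne l$.  Then $\det(I-M)=1$.  Since
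$\E g_k(U_k)=0$, Lemma \ref{lem:smooth} gives
\[
 \E\{L(U_k;\beta_{k0})-L(U_k-x;\beta_{k0})\}
 \le C\min\{\|x\|^2,\log(1+\|x\|)\}\le C\log^2(1+\|x\|).
\]
Condition on $U_l$ and apply Lemma \ref{lem:tail}(a).  For large $T$, the
divergence between the sample laws is at most
$CT\psi_l(zr_l)\le Cz^{\min(\nu_l,2)}$.  The last inequality uses
$\psi_l(zr)\le z^2\psi_l(r)$ and, when $\nu_l<2$, the relation
$\psi_l(r)\asymp r^{\nu_l}$ implied by \eqref{eq:psi}.  By \eqref{eq:dist}, the
two subspaces are at least $2czr_l$ apart.

The Bretagnolle--Huber inequality states that
$P(\mathcal A)+Q(\mathcal A^c)\ge\frac12\exp\{-\mathrm{KL}(P,Q)\}$ for every
event $\mathcal A$ \citep[Chapter 2]{Tsy}.  Applying it to
$\mathcal A=[\dist\{\widetilde\V_T,\V_l(\theta_0)\}\ge czr_l]$ proves (i).

(ii) Apply (i) to the latent subspace of $\widehat\theta_T$ nearest to
$\V_l(\theta_0)$.  By \eqref{eq:dist}, its error is at most
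$Cr_l\|\widehat H_l\|$ with probability tending to one.  Theorem
\ref{thm:main} gives $\widehat H_l\Rightarrow H_l^*$ under both $\theta_0$ and
$\theta_T'$.  The portmanteau theorem yields the stated tail bound, which no
Gaussian law satisfies when $\nu_l<2$.

(iii) For large $R$, let $\mathcal A_R$ be the event that $x_1$ is the only
point with norm greater than $R$ and that each of the $K-1$ subvectors of $e_1$
has norm in $[R,2R]$.  Then $\Pr(\mathcal A_R)\ge cR^{-\sum_k\nu_k}$.  The part
of the series \eqref{eq:W} with $\|x_j\|\le R$ is independent of
$\mathcal A_R$, and it equals $W_l$ with probability tending to one as
$R\to\infty$.  For a suitable $C$, with probability at least $1/2$, that part
is therefore at least $-C$ throughout $\|H\|\le2\sqrt K$.

On $\mathcal A_R$, the matrix $H=e_1x_1'/\|x_1\|^2$ lies in this ball and
satisfies $Hx_1=e_1$.  Put $a=\sum_{k\ne l}(\nu_k+n_k)$.  Lemma
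\ref{lem:smooth}(a) gives $F_l(0)-F_l(e_1)\ge a\log R-C$, so
\[
 \Pr(2\max W_l\ge2a\log R-C)\ge cR^{-\sum_k\nu_k}.
\]
This is the stated bound with $\gamma=\sum_k\nu_k/a$, which is less than one
exactly when $\nu_l<n-n_l$.  Every chi-squared tail is $o(e^{-\gamma z/2})$ for
such $\gamma$. \hfill$\square$

\end{document}
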